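# THE BAYES COST OF ADAPTIVE DESIGN FOR NORMAL LINEAR REGRESSION IN MANY DIMENSIONS

Claude

*Autonomous unpublished manuscript*

Levels $x_1,x_2,\dots$ are chosen sequentially to keep the mean of a $d$-dimensional response $y=\alpha+Bx+\varepsilon$ near zero. There are at least $d$ inputs, and the errors are normal with known variance $\sigma^2$. The pair $(\alpha,B)$ has a conjugate normal prior, in which $\alpha$ is centred and carries the weight of $\nu$ observations. Put $L=\log(1+n/\nu)$. For known $B$, the least expected quadratic cost of $n$ observations is about $\sigma^2dL$. We show that for unknown $B$ it is asymptotically $\sigma^2d\ell$, where
$$\int_0^{\ell}\{1-\operatorname{tr}(\Gamma+aI)^{-1}\}^+\,\mathrm da=L$$
and $\Gamma$ is the prior signal-to-noise matrix of $B$. A certainty equivalence design with bounded steps attains this value. The dimension and the prior may vary with $n$, provided that $L/\log 2d\to\infty$, that $\nu$ is bounded away from zero, and that $\operatorname{tr}\Gamma^{-1}\le1$, $\nu\to\infty$ or $L/d\to\infty$. Without the last proviso the formula holds up to a bounded factor, and ignorance of the slope is asymptotically free if and only if $\operatorname{tr}(\Gamma+LI)^{-1}\to0$. For isotropic priors with $L=o(d)$, the cost passes from order $dL$ through $d^{3/2}L^{1/2}$ to $d^2$ as the prior uncertainty crosses a threshold.

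*Subject classifications.* Primary 62L20, 62L05; secondary 62C10, 93E35.

*Key words and phrases.* Adaptive design, stochastic approximation, multiperiod control, Bayes risk, certainty equivalence, logarithmic cost, random determinants.

**1. Introduction.** This paper concerns the multivariate linear regression model
$$y_i=M(x_i)+\varepsilon_i,\qquad M(x)=\alpha+Bx,\qquad i=1,2,\dots.\tag{1.1}$$
The response $y_i$ has $d$ components and the level $x_i$ has $p\ge d$ components. The errors are i.i.d. $N(0,\sigma^2I)$ with $\sigma>0$ known, while $\alpha$ and $B$ are unknown. One may think of $x_i$ as the doses of several drugs, and of $y_i$ as the deviations of $d$ clinical measurements from their targets. A *design* chooses each $x_i$ as a Borel function of the earlier observations and, possibly, of an independent randomization. Its *cost* after $n$ observations is
$$C_n=\sum_{i=1}^n|M(x_i)|^2.\tag{1.2}$$

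When $d=p=1$ and $M(x)=\beta(x-\theta)$, this is $\beta^2$ times the cost studied by Lai and Robbins [11]. Allowing also nonlinear $M$ and nonnormal errors, they proved that adaptive stochastic approximation gives $C_n\sim\sigma^2\log n$ a.s., just as if $\beta$ were known. Their Theorem 8 shows how narrowly this is achieved: the relative error of the estimated slope is of order $(\log n)^{-1/2}$. With $d$ responses there are at least $d^2$ slopes to be learned, and a limit theorem for fixed $d$ need not be informative unless $\log n$ is large compared with $d$. We ask what the least cost is without that assumption.

We use the Bayesian formulation of the multiperiod control problem (Zellner [21], Prescott [19]). Let $\alpha$, $B$ and the errors be independent, with
$$\alpha\sim N(0,\sigma^2I/\nu),\qquad\text{the rows of }B-B_0\text{ i.i.d. }N(0,\sigma^2S_0^{-1}).\tag{1.3}$$
Here $\nu>0$, $B_0$ is any $d\times p$ matrix, and $S_0$ is any positive definite $p\times p$ matrix. Thus the origin is the initial guess of a root of $M$, and this guess is worth $\nu$ observations. Probabilities and expectations include the prior. Let $R_n$ be the infimum of $EC_n$ over all designs, and put
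$$L=\log(1+n/\nu),\qquad \Gamma=\sigma^{-2}B_0S_0B_0^\top .\tag{1.4}$$

Suppose first that $B$ is revealed. Write $\nu_i=\nu+i$, $\bar x_i=\nu_i^{-1}\sum_1^ix_j$ and $\bar y_i=\nu_i^{-1}\sum_1^iy_j$. Whatever the design, the posterior law of $\alpha$ is $N(\bar y_i-B\bar x_i,\sigma^2I/\nu_i)$. It is therefore optimal to solve $B(x_{i+1}-\bar x_i)=-\bar y_i$, and the expected cost is
$$\sigma^2d\sum_{i<n}\nu_i^{-1}=\sigma^2d\{L+O(1/\nu)\}.\tag{1.5}$$

When $B$ is unknown, each level also affects what can be learned later. We shall show that the resulting increase in cost is governed by the function
$$g(s)=\int_0^s\{1-\operatorname{tr}(\Gamma+aI)^{-1}\}^+\,\mathrm da.\tag{1.6}$$
For $v\ge0$, let $\ell(v)$ be the largest solution of $g(s)=v$. Then $\ell(0)=\inf\{a>0:\operatorname{tr}(\Gamma+aI)^{-1}\le1\}\le d$. The function $g$ is convex, $g'\le1$, and $g'\ge\frac12$ on $[2d,\infty)$. Hence $\ell$ is increasing and concave, and
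$$v\le\ell(v)\le2d+2v,\qquad \ell(cv)\le c\,\ell(v)\quad(c\ge1).\tag{1.7}$$
The letter $K$ denotes absolute constants, not necessarily the same at each occurrence.

THEOREM 1. *Consider a sequence of problems* (1.1)–(1.3) *in which $n,d,p,\sigma,\nu,B_0,S_0$ may all vary, subject to $p\ge d$ and*
$$L/\log 2d\to\infty,\qquad\liminf\nu>0.\tag{1.8}$$
*Let $\delta=\ell(0)/\{\nu\,\ell(L)\}$.*

(i) *For any choice of designs and every $\rho>0$,*
$$P\{C_n\le(1-\rho)\sigma^2d\,\ell(L)\}\to0 .$$

(ii) *The Bayes risk satisfies*
$$1-o(1)\le\frac{R_n}{\sigma^2d\,\ell(L)}\le1+K(\delta^{1/2}+\delta)+o(1).$$

(iii) *Suppose that $\delta\to0$, as is the case if $\operatorname{tr}\Gamma^{-1}\le1$, if $\nu\to\infty$, or if $L/d\to\infty$. Then*
$$R_n\sim\sigma^2d\,\ell(L).\tag{1.9}$$
*Moreover, for the design* (4.1) *with a suitable bound on its steps, $C_n/\{\sigma^2d\,\ell(L)\}\to1$ in mean.*

Comparison with (1.5) shows how far the conclusion of Lai and Robbins extends in this model.

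COROLLARY 1. *Under* (1.8), *$R_n\sim\sigma^2dL$ if and only if $\operatorname{tr}(\Gamma+LI)^{-1}\to0$.*

To see what happens otherwise, suppose that the slope matrix is known up to a relative error $r$. Here and below, $G$ denotes a matrix of independent standard normal variables.

COROLLARY 2. *Fix $0<r\le\infty$. Let $p=d$ and $B=\beta(I+rd^{-1/2}G)$ with $\beta\neq0$; the case $r=\infty$ stands for $B_0=0$. Assume* (1.8), *and if $r>1$ assume also that $\nu\to\infty$. Put $w_0=\max(1,r^{-2})$, and let $w>w_0$ solve*
$$w-\log w=w_0-\log w_0+L/d.\tag{1.10}$$
*Then $R_n\sim\sigma^2d^2(w-r^{-2})$. In particular, if $L=o(d)$, then*
$$\frac{R_n}{\sigma^2}\sim\begin{cases}dL/(1-r^2),&r<1,\\ (2d^3L)^{1/2},&r=1,\\ d^2(1-r^{-2}),&r>1.\end{cases}\tag{1.11}$$
*The last line of* (1.11) *requires only that $d\to\infty$, $\nu\to\infty$ and $4\log d\le L=o(d)$.*

The factor $(1-r^2)^{-1}$ occurs in [11] as the penalty for keeping a scalar slope guess whose relative error is $r$. There it is removed by estimating the slope. Here no design can reduce it until $L$ is of order $d$. For $r>1$ a cost of order $d^2$ is unavoidable already at horizons polynomial in $d$. When $B_0=0$, the quantity $d^2w$ is the point at which Chernoff's bound for the upper tail of the chi-square distribution with $d^2$ degrees of freedom equals $(1+n/\nu)^{-d/2}$.

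The Bayes problem for (1.1) has mostly been attacked through approximations to the dynamic program, which weigh immediate control against experimentation; see [2], [16], [17] and [19]. Anderson and Taylor [1] studied the certainty equivalence rule by simulation, and Lai and Robbins [12] showed that it can be inconsistent when confined to a fixed interval. The sharp results that we know of keep the number of parameters fixed. They include Wei's multivariate adaptive stochastic approximation [20], Lai's logarithmic Bayes bounds [10], and the logarithm laws for self-tuning regulators of Guo [8] and Liu [15]. Ziemann and Sandberg [22] give conditions under which logarithmic regret is impossible in multivariate problems without dynamics.

For large dimension, Boveiri and Mohajerin Esfahani [3] obtain upper bounds on regret when the input operator is known and the unknown parameter is structured. In the absence of noise, order $d$ matrix-vector products are known to be necessary for solving certain random linear systems [4], [6]. The last line of (1.11) is a counterpart of that fact for the cost (1.2), with the exact constant. The threshold $\operatorname{tr}\Gamma^{-1}=1$ is familiar as the condition for the origin to lie on the edge of the limiting spectrum of a matrix with a Gaussian perturbation (cf. [9]). We have not found (1.9) or its corollaries in the literature.

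Our upper bounds are confined to the normal linear model, and we do not study the efficiency of estimates of the root. Section 2 develops an inequality for determinants which is used in both directions. Sections 3 and 4 give lower and upper bounds for finite $n$ and $d$. Section 5 deduces the results stated above and discusses their conditions.

**2. A determinant attached to the posterior distribution.** From now on we take $\sigma=1$ and $S_0=I$, so that $B=B_0+G$ and $\Gamma=B_0B_0^\top$. This is achieved by replacing $y,\alpha,x,B$ by $y/\sigma,\ \alpha/\sigma,\ S_0^{-1/2}x,\ BS_0^{1/2}/\sigma$. We write $X+a$ for $X+aI$, and $\preceq$ for the usual order on symmetric matrices. Let $\mathcal F_i$ be generated by $y_1,\dots,y_i$ and the randomization.

Put $A=(\alpha,B)$, $u_i=(1,x_i^\top)^\top$, $\hat A_0=(0,B_0)$ and $\Lambda_0=\operatorname{diag}(\nu,I)$. Given $\mathcal F_i$, the matrix $A$ is normal with mean $\hat A_i$ and has independent rows with covariance $\Lambda_i^{-1}$, where
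$$\Lambda_i=\Lambda_0+\sum_1^iu_ju_j^\top,\qquad \hat A_i\Lambda_i=\hat A_0\Lambda_0+\sum_1^iy_ju_j^\top.\tag{2.1}$$
Define
$$m_i=\hat A_iu_{i+1},\quad h_i=u_{i+1}^\top\Lambda_i^{-1}u_{i+1},\quad W_i=\hat A_i\Lambda_i\hat A_i^\top,\quad J_i=\log\frac{\det\Lambda_i}{\det\Lambda_0}.\tag{2.2}$$
Then $y_{i+1}=m_i+(1+h_i)^{1/2}z_{i+1}$, where $z_{i+1}$ is $N(0,I)$ and independent of $\mathcal F_i$, and
$$EC_n=\sum_{i<n}E(|m_i|^2+h_id).\tag{2.3}$$
The rank one updating formulas give
$$J_{i+1}=J_i+\log(1+h_i),\qquad W_{i+1}=W_i+y_{i+1}y_{i+1}^\top-z_{i+1}z_{i+1}^\top.\tag{2.4}$$

Let $\hat B_i$ be the posterior mean of $B$, and put
$$S_i=S_0+\sum_1^ix_jx_j^\top-\nu_i\bar x_i\bar x_i^\top,\qquad U_i=\hat B_iS_i\hat B_i^\top .$$
Block inversion of $\Lambda_i$ shows that the rows of $B$ have posterior covariance $S_i^{-1}$, and that
$$m_i=\bar y_i+\hat B_i(x_{i+1}-\bar x_i),\qquad h_i=\nu_i^{-1}+(x_{i+1}-\bar x_i)^\top S_i^{-1}(x_{i+1}-\bar x_i),\tag{2.5}$$
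$$W_i=U_i+\nu_i\bar y_i\bar y_i^\top,\qquad J_n=L+\log\det S_n,\qquad W_0=U_0=\Gamma.\tag{2.6}$$

For a symmetric $d\times d$ matrix $X$ and $0<c\le1$, define
$$D_c(X)=c\int_0^\infty e^{-ca}\det(X+a)\,\mathrm da,\qquad D=D_1.\tag{2.7}$$

THEOREM 2. *The following statements hold for every design.*

(i) *The sequence $D(U_i)/\det S_i$ is a supermartingale. If $p=d$, it equals $E\{(\det B)^2\mid\mathcal F_i\}$.*

(ii) *Let $\kappa_i$ be $\mathcal F_i$-measurable, with $0\le\kappa_i\le h_i$ and $m_im_i^\top\preceq\kappa_iW_i$. Put $\pi_i=(h_i-\kappa_i)/(1+h_i)$ and $H_n=\sum_{i<n}\pi_i$. Then, for $0<c\le1$,*
$$E\big[D_c(W_n)\exp\{(1-c)H_n-J_n\}\big]\le D_c(\Gamma).\tag{2.8}$$

REMARKS. The connection between prediction errors and $J_n$ goes back to Lai and Wei [13]; see also [10] and [15]. The difficulty here is to determine how small a good design can keep $J_n$. Heuristically, if $m_i=0$ and $h_i$ is small, then (2.4) gives $W_n\approx\Gamma+J_n$. For $p=d$ we have $\det U_n=(\det\hat B_n)^2\det S_n$, so (2.6) becomes an equation for $J_n$. This is the origin of (1.6).

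An isotropic rank one update acts on the expected characteristic polynomial as a first order differential operator. We take this idea from Marcus, Spielman and Srivastava [18]; it is the case $m=0$ of (2.11) below. The weight $e^{-a}$ in (2.7) is chosen so that the additional terms for $m\ne0$ reduce to a boundary term.

LEMMA 1. *Let $X\succeq0$ and $f(a)=\det(X+a)$.*

(i) *$D_c(X)$ is nondecreasing in $X$ and nonincreasing in $c$. For $a\ge0$ and $\zeta\in\mathbb R^d$,*
$$D(X+a)\le e^aD(X),\qquad D(X+\zeta\zeta^\top)\le(1+|\zeta|^2)D(X).$$

(ii) $\sup_{a\ge0}e^{-ca}f(a)\le D_c(X)\le(2d+2)\sup_{a\ge0}e^{-ca}f(a)$.

(iii) *For every $d\times d$ matrix $F_0$, $E\{\det(F_0+G)\}^2=D(F_0F_0^\top)$.*

PROOF. (i) The first assertions follow from $D_c(X)=\int_0^\infty e^{-a}f(a/c)\,\mathrm da$ and $D(X+a)=e^a\int_a^\infty e^{-u}f(u)\,\mathrm du$. Since $f'(a)=f(a)\operatorname{tr}(X+a)^{-1}$, we have $\det(X+\zeta\zeta^\top+a)\le f(a)+|\zeta|^2f'(a)$. Finally, $\int_0^\infty e^{-a}f'(a)\,\mathrm da=D(X)-f(0)\le D(X)$.

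(ii) The lower bound holds because $f$ is nondecreasing. For the upper bound, note that the logarithmic derivative of $e^{-ca}f(a)$ is at most $-c/2$ when $a\ge2d/c$.

(iii) This is a classical moment formula. By orthogonal invariance, take $F_0=\operatorname{diag}(\mu_1,\dots,\mu_d)$ and expand the determinant in principal minors of $G$. Distinct principal minors are orthogonal, and one of order $k$ has second moment $k!=\int_0^\infty e^{-a}a^k\,\mathrm da$. The expectation is therefore $\int_0^\infty e^{-a}\prod_j(\mu_j^2+a)\,\mathrm da$. □

For $X=\Gamma$, the function $e^{-a}f(a)$ is log-concave and has its maximum at $\ell(0)$. Its value at $s\ge\ell(0)$ is $e^{-g(s)}$ times that maximum. Also, $e^{-ca}f(a)$ has its maximum at $s$ when $c=\operatorname{tr}(\Gamma+s)^{-1}$. Lemma 1(ii) thus gives
$$e^{-s}D(\Gamma+s)\ge(2d+2)^{-1}e^{-g(s)}D(\Gamma),\qquad s\ge\ell(0),\tag{2.9}$$
$$e^{-(1-c)s}D_c(\Gamma)\le(2d+2)e^{-g(s)}D(\Gamma),\qquad s>\ell(0),\quad c=\operatorname{tr}(\Gamma+s)^{-1}.\tag{2.10}$$

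LEMMA 2. *Let $X\succeq0$, $0\le\kappa\le h$ and $mm^\top\preceq\kappa X$. Let $z$ be $N(0,I)$ and $y=m+(1+h)^{1/2}z$. Then, for $0<c\le1$,*
$$ED_c(X+yy^\top-zz^\top)\le\{1+ch+(1-c)\kappa\}D_c(X).$$

PROOF. For $a>0$ put $R=(X+a)^{-1}$, $f(a)=\det(X+a)$ and $q(a)=f(a)\,m^\top Rm$. Both $f$ and $q$ are polynomials, and
$$f'=f\operatorname{tr}R,\qquad q'=f\{m^\top Rm\operatorname{tr}R-m^\top R^2m\}.$$
The hypothesis gives $m^\top Rm\le\kappa$, so that $0\le q\le\kappa f$ on $[0,\infty)$. By the formula for a rank two perturbation,
$$\det(X+yy^\top-zz^\top+a)=f(a)\big[1+y^\top Ry-z^\top Rz-\{y^\top Ry\cdot z^\top Rz-(y^\top Rz)^2\}\big].$$
The expression in braces is a Gram determinant, and is unchanged when $y$ is replaced by $m$. Taking expectations, we obtain
$$E\det(X+yy^\top-zz^\top+a)=f(a)+hf'(a)+q(a)-q'(a).\tag{2.11}$$
Multiply by $ce^{-ca}$ and integrate by parts. The result is
$$(1+ch)D_c(X)+(1-c)\,c\int_0^\infty e^{-ca}q(a)\,\mathrm da-c\{hf(0)-q(0)\}.$$
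The lemma follows from $q\le\kappa f\le hf$. □

PROOF OF THEOREM 2. (i) Let $\tilde x$ and $\tilde y$ be $(\nu_i/\nu_{i+1})^{1/2}$ times $x_{i+1}-\bar x_i$ and $y_{i+1}-\bar y_i$ respectively. Put $\tilde m=\hat B_i\tilde x$ and $\tilde h=\tilde x^\top S_i^{-1}\tilde x$. By (2.4)–(2.6),
$$\tilde y=\tilde m+(1+\tilde h)^{1/2}z_{i+1},\quad U_{i+1}=U_i+\tilde y\tilde y^\top-z_{i+1}z_{i+1}^\top,\quad \det S_{i+1}=(1+\tilde h)\det S_i .$$
The Schwarz inequality gives $\tilde m\tilde m^\top\preceq\tilde hU_i$, so Lemma 2 with $c=1$ proves the supermartingale property. Given $\mathcal F_i$, the matrix $BS_i^{1/2}$ is distributed as $\hat B_iS_i^{1/2}+G$. The assertion for $p=d$ therefore follows from Lemma 1(iii).

(ii) We have
$$1+ch_i+(1-c)\kappa_i=(1+h_i)\{1-(1-c)\pi_i\}\le(1+h_i)e^{-(1-c)\pi_i}.$$
By (2.4) and Lemma 2, $D_c(W_i)\exp\{(1-c)H_i-J_i\}$ is a supermartingale. □

**3. A lower bound for the cost of an arbitrary design.** The next theorem bounds the cost in probability, and not merely in expectation.

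THEOREM 3. *Let $0<\rho\le\frac12$ and $v\ge0$, and suppose that $s=\ell(v)>0$. Then, for every design and every $n\ge1$,*
$$P\{C_n\le(1-\rho)^2sd\}\le4d(1+s)^{1/2}\exp\Big(\frac2\rho-\frac{L-v}2\Big)+\frac{160}{\rho^2sd}.\tag{3.1}$$

REMARKS. (a) The bound does not involve $p$. It therefore applies to nonlinear models $M(x)=\alpha+B\psi(x)$ with the prior (1.3), for any finite vector $\psi$ of known Borel functions.

(b) Let $\mathcal M$ be a class of regression functions whose prior probability is bounded away from zero. Conditioning on $\mathcal M$ in Theorem 1(i) shows that, under (1.8), the minimax expected cost over $\mathcal M$ is at least $(1-o(1))\,d\,\ell(L)$.

For the proof we interpolate the observations. Enlarge the probability space so that $\varepsilon_i=\omega(i)-\omega(i-1)$, where $\omega$ is a standard $d$-dimensional Wiener process independent of $A$ and of the randomization. Let $u(t)=u_i$ for $i-1<t\le i$, and let $\mathrm dY=Au\,\mathrm dt+\mathrm d\omega$ with $Y(0)=0$. Let $\mathcal G_t$ be generated by the randomization and by $Y$ up to time $t$.

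Replacing the sums in (2.1) by $\int_0^tuu^\top$ and $\int_0^t\mathrm dY\,u^\top$ defines $\Lambda(t)$ and $\hat A(t)$. These are the parameters of the normal posterior given $\mathcal G_t$, also when $t$ is a bounded stopping time. Define $m(t),h(t),W(t),J(t)$ as in (2.2), with $u(t)$ in place of $u_{i+1}$. Then $W(i)=W_i$ and $J(i)=J_i$, and $mm^\top\preceq hW$ by the Schwarz inequality.

On each interval $(i-1,i]$, conditionally on $\mathcal G_{i-1}$, this is the Kalman–Bucy filter for a constant parameter. Hence the innovation $Z(t)=Y(t)-\int_0^tm$ is a $\mathcal G_t$-Wiener process [14]. Itô's formula, applied to $W=(\hat A\Lambda)\Lambda^{-1}(\hat A\Lambda)^\top$, gives
$$\mathrm dJ=h\,\mathrm dt,\qquad \mathrm dW=(mm^\top+hI)\,\mathrm dt+m\,\mathrm dZ^\top+\mathrm dZ\,m^\top.\tag{3.2}$$
With $s$ and $\rho$ as in the theorem, put
$$b=(1-\rho)s,\qquad T=\min\big(n,\inf\{t:J(t)=b\}\big),\qquad X(t)=W(t)+s-J(t).$$

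LEMMA 3. $E\{1/D(X(T))\}\le e^{4/\rho}/D(\Gamma+s)$.

PROOF. By (3.2), $X(0)=\Gamma+s$ and $\mathrm dX=mm^\top\mathrm dt+m\,\mathrm dZ^\top+\mathrm dZ\,m^\top$. For $t\le T$ we have $X\succeq W+\rho s$. Use the notation $R,f,q$ from the proof of Lemma 2. The second order term in Itô's formula for $\det(X+a)$ is
$$\tfrac12f\big[\{\operatorname{tr}(R\,\mathrm dX)\}^2-\operatorname{tr}(R\,\mathrm dX\,R\,\mathrm dX)\big]=f\{m^\top R^2m-m^\top Rm\operatorname{tr}R\}\,\mathrm dt=-q'\,\mathrm dt .$$
Hence $\mathrm d\det(X+a)=(q-q')\,\mathrm dt+2f\,m^\top R\,\mathrm dZ$. This is an identity between polynomials in $a$. Integrating it against $e^{-a}$ gives
$$\mathrm dD(X)=q(0)\,\mathrm dt+2D(X)\,\zeta^\top\mathrm dZ,\qquad \zeta=\frac1{D(X)}\int_0^\infty e^{-a}f(a)Rm\,\mathrm da .$$

Now $q(0)\ge0$, and $|Rm|^2\le m^\top Rm/(\rho s)\le h/(\rho s)$. Since $\zeta$ is an average of the vectors $Rm$, also $|\zeta|^2\le h/(\rho s)$. The drift of $1/D(X)$ is therefore at most $4h/\{\rho sD(X)\}$. It follows that $\exp\{-4J/(\rho s)\}/D(X)$, stopped at $T$, is a positive local supermartingale. Since $J(T)\le s$, the lemma follows. □

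The next lemma is a version in probability of the familiar bound on information by signal energy (cf. Duncan [7]).

LEMMA 4. $P\{J_n\ge b,\ C_n\le(1-\rho)bd\}\le78/(\rho^2bd)$.

PROOF. Put $C(t)=\int_0^t|Au|^2$ and $N(t)=\int_0^t(Au)^\top\mathrm d\omega$, and let
$$\chi_t=\operatorname{tr}\{(A-\hat A(t))\Lambda(t)(A-\hat A(t))^\top\}.$$
The likelihood ratio of $A$ against $0$ at time $T$, evaluated at the true $A$, is $\exp\{\frac12C(T)+N(T)\}$. Let $\Phi$ be the likelihood ratio on $\mathcal G_T$ of the marginal law of the data against their law when $A=0$. Then $E(1/\Phi)\le1$. The ratio of posterior to prior density at $A$ is $\exp\{\frac12(J(T)d+\chi_0-\chi_T)\}$. Bayes' formula therefore gives
$$J(T)d-C(T)=2N(T)+(\chi_T-\chi_0)-2\log\Phi .\tag{3.3}$$

Both $\chi_0$ and $\chi_T$ are chi-square with $d(p+1)$ degrees of freedom. Given $\mathcal G_T$, write $A=\hat A(T)+G\Lambda(T)^{-1/2}$. Then $\chi_T=\operatorname{tr}GG^\top$, while $\chi_0$ is the sum of $\operatorname{tr}\{G\Lambda(T)^{-1/2}\Lambda_0\Lambda(T)^{-1/2}G^\top\}$ and an affine function of $G$. Hence $\operatorname{Cov}(\chi_0,\chi_T)=2d\,E\operatorname{tr}\{\Lambda_0\Lambda(T)^{-1}\}$. Using $1-1/x\le\log x$, we obtain
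$$E(\chi_T-\chi_0)^2=4d\,E\operatorname{tr}\{I-\Lambda_0\Lambda(T)^{-1}\}\le4d\,EJ(T)\le4bd .$$

On the event in the lemma, $C(T)\le bd$ and the left side of (3.3) is at least $\rho bd$. One of the three terms on the right is then at least $\rho bd/3$. The local martingale $N$ has quadratic variation $C$. Stopping it when $C$ reaches $bd$ and applying Chebyshev's inequality bounds the probability of the first case by $36/(\rho^2bd)$. The second case has the same bound. The third has probability at most $e^{-\rho bd/6}\le6/(\rho^2bd)$. □

PROOF OF THEOREM 3. Let $\mathcal A=\{J_n<b,\ 1+\nu_n|\bar y_n|^2\le4d(1+s)\}$, and put
$$V_1=\frac{e^{-4/\rho}D(\Gamma+s)}{D(X(T))},\qquad V_2=\frac{D(U_n)}{D(\Gamma)\det S_n}.$$
By Lemma 3 and Theorem 2(i), $EV_1\le1$ and $EV_2\le1$. Hence $E(V_1V_2)^{1/2}\le1$.

On $\mathcal A$ we have $T=n$. By (2.6) and Lemma 1(i),
$$D(X(T))\le4d(1+s)\,D(U_n+s-J_n)\le4d(1+s)\,e^{s-J_n}D(U_n).$$
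Since $\det S_n=e^{J_n-L}$ and $g(s)=v$, it follows from (2.9) that, on $\mathcal A$,
$$V_1V_2\ge\frac{e^{L-4/\rho}}{4d(1+s)}\cdot\frac{e^{-s}D(\Gamma+s)}{D(\Gamma)}\ge\frac{e^{L-v-4/\rho}}{16d^2(1+s)}.$$
Thus $P(\mathcal A)$ is at most the first term on the right of (3.1).

Next, $\nu_n|\bar y_n|^2\le2C_n+2n^{-1}|\sum_1^n\varepsilon_i|^2$. The chi-square variable $n^{-1}|\sum_1^n\varepsilon_i|^2$ exceeds $d+s^{1/2}d$ with probability at most $2/(sd)$. Outside that event, $C_n\le sd$ implies $1+\nu_n|\bar y_n|^2\le4d(1+s)$. Splitting according to whether $J_n\ge b$, and using Lemma 4 and $b\ge s/2$, we get
$$P\{C_n\le(1-\rho)^2sd\}\le P(\mathcal A)+\frac2{sd}+\frac{156}{\rho^2sd}.$$
This proves (3.1). □

**4. A certainty equivalence design with bounded steps.** If $p>d$, we confine the levels to a $d$-dimensional subspace containing the rows of $B_0$. In orthonormal coordinates this gives a problem with $p=d$ and the same $\Gamma$. So let $p=d$ and fix $0<\eta\le1$. For $i\ge0$ define
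$$x_{i+1}=\bar x_i-e_i,\qquad e_i=\lambda_i\hat B_i^{-1}\bar y_i,\tag{4.1}$$
where $\lambda_i$ is the largest number in $(0,1]$ for which $e_i^\top S_i^{-1}e_i\le\eta$. If $\hat B_i$ is singular, put $\lambda_i=0$ and take for $e_i$ a measurably chosen null vector of $\hat B_i$ with $e_i^\top S_i^{-1}e_i=\eta$.

THEOREM 4. *Let $\Delta=(d+L+1+\nu^{-1})/\eta$. For every prior* (1.3) *and every $n\ge1$, the design* (4.1) *satisfies*
$$EC_n\le d\,\big\{(1+K\eta)\,\ell(L+K\log2d)+K(\eta\nu)^{-1}\ell(\log\Delta)\big\}.\tag{4.2}$$

REMARK. With $\lambda_i=1$, (4.1) is a matrix form of the recursion (1.23) of [11], using posterior means. The truncation limits the posterior variance of the next mean response and places no fixed bounds on the level or on the slope. For fixed $\eta$ the design does not depend on $n$.

Theorem 2 controls the design under the prior weighted by $(\det B)^2$. The first of the next two lemmas allows us to remove that weight.

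LEMMA 5. *Let $F=F_0+G$ be $d\times d$, with $F_0$ arbitrary, and let $\xi=(\det F)^2/E(\det F)^2$. Then $E\xi^{-1/4}\le(2d)^K$.*

PROOF. Let $K_d$ be the supremum of $E\xi^{-1/4}$ over $F_0$, with $K_0=1$. It suffices to prove that $K_d\le(1+K/d)K_{d-1}$.

Take $F_0=\operatorname{diag}(\mu_1,\dots,\mu_d)$ with $\mu_1\ge\dots\ge\mu_d\ge0$. Let $\zeta$ be the first column of $F$, and put $\xi_1=E(\xi\mid\zeta)$. Given $\zeta$, $|\det F|$ is $|\zeta|$ times the absolute determinant of the other columns projected on $\zeta^\perp$. These projections form a square matrix of order $d-1$ with independent normal entries of unit variance. Hence $E\xi^{-1/4}\le K_{d-1}E\xi_1^{-1/4}$.

Expansion along the first column gives $E\{(\det F)^2\mid\zeta\}=\zeta^\top Q\zeta$, where $Q$ does not depend on the mean of $\zeta$. Let $X_1=\operatorname{diag}(0,\mu_2^2,\dots,\mu_d^2)$. If that mean is replaced by any vector $m$, Lemma 1(iii) gives $\operatorname{tr}Q+m^\top Qm=D(X_1+mm^\top)$. Therefore
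$$Q=\int_0^\infty e^{-a}\operatorname{adj}(X_1+a)\,\mathrm da .$$
This matrix is diagonal, and its largest entry is $Q_{11}$. With $f(a)=\prod_j(\mu_j^2+a)$,
$$Q_{11}=\int_0^\infty\frac{e^{-a}f(a)}{\mu_1^2+a}\,\mathrm da\le\frac1d\int_0^\infty e^{-a}f'(a)\,\mathrm da\le\frac{E(\det F)^2}d .$$

Thus $\xi_1=\sum_jq_j\zeta_j^2$ with $0\le q_j\le1/d$ and $E\xi_1=1$. It follows that $\operatorname{Var}\xi_1\le4/d$. The noncentral chi-square Laplace transform gives $Ee^{-u\xi_1}\le\exp\{-u/(1+2u/d)\}$ for $u\ge0$, and the choice $u=d/4$ yields $P(\xi_1<\frac12)\le e^{-d/24}$.

By the inequality of Carbery and Wright [5], a nonnegative polynomial of degree two in independent normal variables, having mean one, is at most $x$ with probability at most $Kx^{1/2}$. Hence $E\xi_1^{-3/8}\le K$. For $x\ge\frac12$ we have $x^{-1/4}\le1-\frac14(x-1)+(x-1)^2$, and the right side is positive for all $x$. Hölder's inequality now gives
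$$E\xi_1^{-1/4}\le1+4/d+(E\xi_1^{-3/8})^{2/3}e^{-d/72}\le1+K/d.\qquad\square$$

We write $\|V\|_q=(E|V|^q)^{1/q}$.

LEMMA 6. *Let $\zeta_0=0$ and $\zeta_{i+1}=\gamma_i\zeta_i+c_iz_{i+1}$, where $\gamma_i$ and $c_i$ are $\mathcal F_i$-measurable scalars with $|\gamma_i|\le1$ and $c_i^2\le b_i$ for constants $b_i$. Then*
$$\big\|\max_{i\le k}|\zeta_i|^2\big\|_2\le6d\sum_{i<k}b_i .$$

PROOF. Put $V=\sum_{i<k}b_i$. We have
$$|\zeta_{i+1}|^2\le|\zeta_i|^2+2\gamma_ic_i\zeta_i^\top z_{i+1}+b_i|z_{i+1}|^2,$$
so $E|\zeta_i|^2\le Vd$ for $i\le k$. The middle terms sum to a martingale with second moment at most $4V^2d$. By Doob's inequality its maximum has norm at most $4Vd^{1/2}$. The sum of the last terms has norm at most $2Vd$. □

PROOF OF THEOREM 4. Call step $i$ *short* if $\lambda_i<1$. By (2.5),
$$m_i=(1-\lambda_i)\bar y_i,\qquad h_i\le\eta+\nu_i^{-1},\tag{4.3}$$
with equality in the second relation at short steps. Put $\kappa_i=\nu_i^{-1}$ at short steps and $\kappa_i=0$ otherwise. Since $W_i\succeq\nu_i\bar y_i\bar y_i^\top$, Theorem 2(ii) applies with these $\kappa_i$.

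We first bound $H_k$ for an arbitrary $k\ge1$. Let $L_k=\log(1+k/\nu)$ and $\xi=(\det B)^2/D(\Gamma)$. By Lemma 1(i), (2.6) and Theorem 2(i),
$$D_c(W_k)e^{-J_k}\ge e^{-L_k}D(U_k)/\det S_k=e^{-L_k}D(\Gamma)\,E(\xi\mid\mathcal F_k).$$
Combining this with (2.8) and (2.10), we find that
$$E(\xi;\,H_k\ge s)\le(2d+2)e^{L_k-g(s)},\qquad s>\ell(0).$$
By Hölder's inequality and Lemma 5,
$$P(H_k\ge s)\le\{E(\xi;\,H_k\ge s)\}^{1/5}(E\xi^{-1/4})^{4/5}\le\exp\{(L_k+K\log2d-g(s))/5\}.$$
Thus $H_k$ is stochastically at most $\ell(L_k+K\log2d+5V)$, where $V$ is standard exponential. By Jensen's inequality and (1.7), after enlarging $K$,
$$EH_k\le\ell(L_k+K\log2d),\qquad\|H_k\|_6\le K\ell(L_k+K\log2d).\tag{4.4}$$

From now on let $k=\lceil\Delta^{10}\rceil$, continuing the design beyond stage $n$ if necessary. Since $\Delta\ge2$ and $L_k+\log2d\le K\log\Delta$, (4.4) and (1.7) give
$$\|H_k\|_6\le K\ell(\log\Delta),\qquad\|H_n\|_6\le K(d+L).\tag{4.5}$$

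We next bound the variance terms in (2.3). For $i\ge1$ we have $1+h_i\le3$, so $\pi_i\ge\eta/3$ at every short step with $i\ge1$. Hence
$$h_i=(1+h_i)\pi_i+\kappa_i\le\{1+\eta+4/(\eta\nu_i)\}\pi_i,\qquad i\ge1 .$$
For $i\ge k$, $4/(\eta\nu_i)\le4\eta$. Therefore
$$\sum_{i<n}h_i\le\eta+\nu^{-1}+(1+5\eta)H_n+4(\eta\nu)^{-1}H_k .\tag{4.6}$$

It remains to bound $\sum_{i<n}|m_i|^2$. Only short steps with $i\ge1$ contribute, since $\bar y_0=0$, and each contributes at most $|\bar y_i|^2$. By (4.3),
$$\nu_{i+1}\bar y_{i+1}=(\nu_i+1-\lambda_i)\bar y_i+(1+h_i)^{1/2}z_{i+1}.\tag{4.7}$$
Lemma 6 applies to $\bar y_i$ with $b_i=2/(\nu_i\nu_{i+1})$, and gives $\|\max_{i\le k}|\bar y_i|^2\|_2\le12d/\nu$. There are at most $3H_k/\eta$ short steps with $1\le i<k$. By the Schwarz inequality and (4.5),
$$E\sum_{i<k}|m_i|^2\le Kd\,(\eta\nu)^{-1}\ell(\log\Delta).\tag{4.8}$$

For the later steps, let $N$ be the number of short steps with $1\le i<n$. Then $N\le3H_n/\eta$, so $\|N+1\|_6\le K\Delta$. Put
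$$\Pi_i=\prod_{1\le j<i}(1+\kappa_j),\qquad\zeta_i=\nu_i\bar y_i/\Pi_i .$$
Since $\nu_j\ge j$, we have $\Pi_i\le\prod_{j=1}^N(1+1/j)=N+1$ for $i\le n$. By (4.7), Lemma 6 applies to $\zeta_i$ with $b_0=2+\nu^{-1}$ and $b_i=3$ for $i\ge1$. Thus $\||\zeta_i|^2\|_2\le18\,i\,d\Delta$, and
$$\Big\|\sup_{i\ge k}|\zeta_i|^2/\nu_i^2\Big\|_2\le18d\Delta\Big(\sum_{i\ge k}i^{-2}\Big)^{1/2}\le26d\Delta^{-4}.$$
Another application of the Schwarz inequality gives
$$E\sum_{k\le i<n}|m_i|^2\le E\Big\{(N+1)^3\sup_{i\ge k}|\zeta_i|^2/\nu_i^2\Big\}\le Kd/\Delta\le K\eta d.\tag{4.9}$$

Substitute (4.6), (4.8) and (4.9) in (2.3), and use (4.4) and (4.5). Since $\ell(v)\ge v$, the remaining multiples of $\eta d$ and $d/\nu$ are absorbed by the two terms of (4.2). □

**5. Asymptotic evaluation of the Bayes risk.** We now combine the bounds of Sections 3 and 4.

PROOF OF THEOREM 1. Fix $0<\rho\le\frac12$ and apply Theorem 3 with $v=(1-\rho)L$. By (1.7), $(1-\rho)\ell(L)\le s\le2d+2L$ and $s\to\infty$. By (1.8), the right side of (3.1) tends to zero. Hence $P\{C_n\le(1-\rho)^3d\,\ell(L)\}\to0$. This proves (i), and with it the lower bound in (ii).

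On $[\ell(0),\infty)$ the function $g'$ is nonnegative and concave. Hence $g(\ell(0)+cu)\ge c^2g(\ell(0)+u)$ for $0\le c\le1$ and $u\ge0$, and consequently
$$\ell(v)\le\ell(0)+(v/L)^{1/2}\ell(L),\qquad0\le v\le L.\tag{5.1}$$
Let $\Delta_1=d+L+1+\nu^{-1}$ and $\gamma=(\log\Delta_1)/L$. Then $\gamma\ge\Delta_1^{-2}$, and $\gamma\to0$ by (1.8). In Theorem 4 choose
$$\eta=\min\{1,\max(\delta^{1/2},\gamma^{1/4})\}.$$
Then $\Delta\le\Delta_1^2$, so that $\log\Delta\le2\gamma L$. By (4.2), (1.7) and (5.1), eventually
$$\frac{EC_n}{d\,\ell(L)}\le(1+K\eta)\Big(1+\frac{K\log2d}L\Big)+\frac{K\delta}\eta+\frac{K\gamma^{1/2}}{\eta\nu}\le1+K(\delta^{1/2}+\delta)+o(1).$$
This completes the proof of (ii), and gives (1.9) when $\delta\to0$.

In that case $V=C_n/\{d\,\ell(L)\}$ satisfies $\limsup EV\le1$, while $E(1-V)^+\to0$ by (i). Therefore $E|V-1|\to0$. The three sufficient conditions for $\delta\to0$ follow respectively from $\ell(0)=0$, from $\delta\le1/\nu$, and from $\delta\le d/(\nu L)$. □

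PROOF OF COROLLARY 1. Put $\tau=\operatorname{tr}(\Gamma+L)^{-1}$. By (1.6),
$$\ell(L)-L=\int_0^{\ell(L)}\min\{1,\operatorname{tr}(\Gamma+a)^{-1}\}\,\mathrm da\ge L\min(1,\tau).\tag{5.2}$$
By the lower bound in Theorem 1(ii), $R_n\sim dL$ thus forces $\tau\to0$.

Conversely, suppose that $\tau\to0$. For $\tau\le1$ and $a\ge\tau^{1/2}L$ we have $\Gamma+a\succeq\tau^{1/2}(\Gamma+L)$, so $\operatorname{tr}(\Gamma+a)^{-1}\le\tau^{1/2}$. Hence $\ell(0)\le\tau^{1/2}L$, and the integral in (5.2) is at most $\tau^{1/2}\{L+\ell(L)\}$. It follows that $\delta\to0$ and $\ell(L)\sim L$, and Theorem 1(iii) applies. □

PROOF OF COROLLARY 2. Here $\Gamma=(d/r^2)I$ and $\ell(0)=d(1-r^{-2})^+$, so $\delta\to0$ under the stated assumptions. With $w=r^{-2}+\ell(L)/d$, the equation $g(\ell(L))=L$ becomes
$$\int_{w_0}^w(1-1/u)\,\mathrm du=L/d,$$
which is (1.10). Theorem 1(iii) gives the first assertion, and expansion about $w_0$ gives (1.11).

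For the last assertion, apply Theorem 3 with $v=0$ and $s=d(1-r^{-2})$. When $L\ge4\log d$ and $d\to\infty$, the right side of (3.1) tends to zero for every fixed $\rho$. For the upper bound, fix $\eta$ in (4.2). Then $\ell(L+K\log2d)\sim\ell(0)$ and $\ell(\log\Delta)=O(d)$. Since $\nu\to\infty$, we get $\limsup R_n/\{d\,\ell(0)\}\le1+K\eta$, and $\eta$ is arbitrary. □

REMARKS. (a) Some lower bound on the horizon is needed for (1.9). If $B_0=0$, then $d\,\ell(L)\ge d^2$. The design $x_i\equiv0$, however, has expected cost $nd/\nu$, which is $o(d^2)$ when $n/\nu=o(d)$. We do not claim that (1.8) is the weakest possible condition.

(b) The condition $\delta\to0$ cannot simply be omitted either. Let $B_0=0$, $p=d$ and $n\ge d$, and reveal $\alpha$ and all the errors. Applying $B$ to the successive Gram–Schmidt vectors of the levels produces independent standard normal vectors, independent of $\alpha$. The conditional mean of $M(x_{k+1})$ lies in $\alpha$ plus the span of the first $k$ of these. Hence $E|M(x_{k+1})|^2\ge(d-k)/\nu$ for $k<d$, and
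$$R_n\ge d(d+1)/(2\nu).$$
For fixed $\nu<\frac12$ and $L=o(d)$, this exceeds the right side of (1.9) by a factor bounded away from one. When $\delta$ does not tend to zero, Theorem 1(ii) determines the order of $R_n$, but we have not determined its constant.
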